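# Offline Imitation Learning with General Value Classes: Optimal Rates from an ERM Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline imitation in discounted Markov decision processes whose action-value functions lie in a known class $\mathcal Q$, with no restriction on the expert. For a class of metric entropy $L$ and horizon $H$, Moulin, Neu and Viano (2025) showed that $\tilde O(H^4L/\varepsilon^4)$ expert samples suffice for error $\varepsilon$. We give an algorithm that succeeds with high probability from $\tilde O\big(HL(\Delta/\varepsilon^2+1/\varepsilon)\big)$ samples, where $\Delta\le1$ is the suboptimality of the expert. It handles infinite, nonconvex classes and accesses them only through empirical risk minimization (ERM). A lower bound matches this rate in all four parameters, up to logarithms. The rate assumes realizability for every stationary policy. Under the weaker assumption of Moulin et al., which covers only softmax policies, we obtain $\tilde O(H^2L/\varepsilon^2)$, which answers their main open question. The second factor of $H$ is necessary for any learner that returns a softmax policy and succeeds with probability $3/4$.

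## 1 Introduction

An offline imitation learner receives state-action pairs produced by an expert in a Markov decision process (MDP). It observes no rewards and cannot act in the environment, yet it must return a policy whose return is close to the expert's.

Guarantees for behavior cloning require a small policy class that contains or approximates the expert (Rajaraman et al., 2020; Foster et al., 2024). Moulin et al. (2025) instead placed the assumption on the environment: a known class $\mathcal Q$ contains the action-value function of each policy that the learner may produce. Their algorithm, SPOIL, needs $\tilde O(H^2L/\varepsilon^2)$ samples when $\mathcal Q$ is linear or convex, and $\tilde O(H^4L/\varepsilon^4)$ in general. They asked whether the exponent four can be lowered.

Later work addresses neighboring problems. For contextual bandits with a finite reward class, Joshi et al. (2026) obtained a rate that moves from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ as the expert approaches optimality. Their method keeps a weight for every member of the class. Viano et al. (2026) showed that realizing only the expert's value function suffices if the expert can be queried, but does not suffice offline.

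This paper makes three contributions to the sequential, offline problem.

- **An optimal, oracle-efficient learner.** If $\mathcal Q$ realizes the values of all stationary policies, then $\tilde O(HL(\Delta/\varepsilon^2+1/\varepsilon))$ samples suffice (Theorem 1). No learner does better over general classes, up to logarithms (Theorem 3). The guarantee tolerates approximation error measured only at the expert's states.
- **The $\varepsilon^{-2}$ rate under the original assumption.** With exactly the hypothesis of Moulin et al., $\tilde O(H^2L/\varepsilon^2)$ samples suffice for every class (Theorem 2).
- **A separation.** Learners that return softmax policies, including SPOIL, need $\Omega(H^2/\varepsilon^2)$ samples at constant confidence, even for a two-dimensional linear class (Theorem 4).

Two ideas lead to the upper bounds. The first is to compare the expert and the learner through the *logarithm* of a shifted value function, which saves a factor of $H$ by Jensen's inequality. The second is to fit the policy on logarithmically many fresh batches while slowly relaxing the stopping rule. Each batch then halves the remaining work, which prevents overfitting in the last stage.

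**Table 1.** Expert pairs sufficient for error $\varepsilon$ in normalized return, omitting logarithms. Here $L$ is a log covering number of $\mathcal Q$. For unnormalized returns, replace $\varepsilon$ by $\varepsilon/H$.

| Result | Class $\mathcal Q$ | Realized values | Access to $\mathcal Q$ | Samples |
|---|---|---|---|---|
| Moulin et al. (2025) | linear or convex | softmax policies | linear maximization | $H^2L/\varepsilon^2$ |
| Moulin et al. (2025) | any | softmax policies | linear maximization | $H^4L/\varepsilon^4$ |
| Joshi et al. (2026), $H=1$ | finite | reward | enumeration | $L(\Delta/\varepsilon^2+1/\varepsilon)$ |
| **Theorem 1** | any | all policies | ERM | $HL(\Delta/\varepsilon^2+1/\varepsilon)$ |
| **Theorem 2(a)** | any | softmax policies | linear maximization | $H^2L/\varepsilon^2$ |

**Notation.** For a policy $\pi$ and a function $f$, let $f(x,\pi)=\sum_a\pi(a|x)f(x,a)$. In particular, $f^2(x,\pi)$ is the average of $f^2$. The policy proportional to $\pi(a|x)e^{f(x,a)}$ is written $\pi\oplus f$. We regard $\mathrm{KL}(\pi\|\pi')$ as a function of the state. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $H$, $L$, the inverse accuracy and the number of actions.

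## 2 Preliminaries

**Markov decision processes.** The MDP has a finite state space $\mathcal X$ of arbitrary size and a finite action space $\mathcal A$ with $|\mathcal A|\ge2$. Its rewards are $r(x,a)\in[0,1]$, its transition kernel is $P$, its initial law is $\nu_0$, and its discount factor is $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and $Pv(x,a)=\sum_{x'}P(x'|x,a)v(x')$.

A stationary policy $\pi$ has values in $[0,H]$ determined by $Q^\pi=r+\gamma PV^\pi$ and $V^\pi(x)=Q^\pi(x,\pi)$. Every policy, including a history-dependent one, has an occupancy measure
$$\mu^\pi(x,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P^\pi[X_k=x,A_k=a]$$
and a normalized return $\rho^\pi=\langle\mu^\pi,r\rangle$. The state marginal $\nu^\pi$ satisfies
$$\nu^\pi=\sum_{x,a}\mu^\pi(x,a)\big(\gamma P(\cdot|x,a)+(1-\gamma)\nu_0\big).\tag{1}$$
We write $Q^\star,V^\star,\rho^\star$ for the optimal values.

**Imitation learning.** The expert is an arbitrary, possibly history-dependent policy with occupancy measure $\mu^{\rm E}$ and return $\rho^{\rm E}$. The learner receives $\tau_{\rm E}$ independent draws from $\mu^{\rm E}$ and returns $\pi^{\rm out}$. We bound $\rho^{\rm E}-\rho^{\pi^{\rm out}}$ with probability $1-\delta$. Taking $\delta=\varepsilon$ gives bounds in expectation.

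The symbol $\mathsf E_\mu$ denotes averaging over $(X,A)\sim\mu$, and
$$\mathcal L_\mu(\pi;f)=\mathsf E_\mu[f(X,A)-f(X,\pi)].$$
We omit the subscript when $\mu=\mu^{\rm E}$. Our algorithms split the data into batches of size $n$. For the empirical law $\hat\mu_t$ of batch $t$, we write $\hat{\mathsf E}_t$ and $\hat{\mathcal L}_t$.

**Lemma 1** (Kakade and Langford, 2002; in this form, Moulin et al., 2025, Lemma 1). *Every stationary $\pi$ satisfies $\rho^{\rm E}-\rho^\pi=\mathcal L(\pi;Q^\pi)$.*

The learner knows a class $\mathcal Q\subset[-H,H]^{\mathcal X\times\mathcal A}$, which we take to be closed so that optimizers exist. We use two forms of realizability.

**Assumption 1** (All policies). *$Q^\pi\in\mathcal Q$ for every stationary policy $\pi$.*

**Assumption 2** (Softmax policies, with parameters $\eta,K$). *$Q^\pi\in\mathcal Q$ whenever $\pi(a|x)\propto\exp(\eta\sum_{j=1}^kQ_j(x,a))$ with $0\le k\le K$ and $Q_1,\dots,Q_k\in\mathcal Q$.*

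Assumption 1 is the usual meaning of $Q^\pi$-realizability (e.g., Weisz et al., 2023). Assumption 2 is that of Moulin et al. We write "at most $K$ terms" because their iterates have this form.

**Definition 1** (Empirical covering number). *$\mathcal N(\mathcal F,u,m)$ is the least $N$ with the following property. For every set $\mathcal S$ of at most $m$ states, there are $N$ members of $\mathcal F$ such that each $f\in\mathcal F$ is uniformly within $u$ of one of them on $\mathcal S\times\mathcal A$.*

This number is at most $|\mathcal F|$, and at most the sup-norm covering number at scale $u/2$. It can be far smaller. If $\mathcal Q$ has pseudo-dimension $d$ and $u\le H$, then $\log\mathcal N(\mathcal Q,u,m)=O(d\log(m|\mathcal A|H/u))$ (Anthony and Bartlett, 1999, Theorem 12.2).

## 3 Offline imitation learning with a logarithmic objective

By Lemma 1, it suffices to make $\mathcal L(\pi;Q)$ small for all $Q\in\mathcal Q$. These are averages of quantities of size $H$, so a direct approach costs $H^2/\varepsilon^2$ samples. For a positive function $\phi$, we consider instead
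$$\Gamma(\pi;\phi)=\mathsf E\log\frac{\phi(X,A)}{\phi(X,\pi)}.$$
The following inequality takes the place of Lemma 1.

**Proposition 1.** *Let $\pi$ be stationary, $b:\mathcal X\to[0,H]$ and $0<s\le1/(8H)$. Set $\phi=1+s(Q^\pi-b)$, $r_b=r+\gamma Pb-b$ and $\Delta_b=\mathsf E|r_b|$. Then*
$$\rho^{\rm E}-\rho^\pi\le\frac43\left(\frac{\max\{\Gamma(\pi;\phi),0\}}s+4sH\Delta_b\right).$$

*Proof.* Write $R=\rho^{\rm E}-\rho^\pi$. We may assume $R\ge0$. Let $W=V^\pi-b$ and $z=(1-\gamma)\langle\nu_0,W\rangle$. Then $\phi=1+s(r_b+\gamma PW)$ and $\phi(x,\pi)=1+sW(x)$. By (1) and Jensen's inequality,
$$\mathsf E\log\phi(X,\pi)\le\mathsf E\log(1+s\gamma PW+sz)=\mathsf E\log\big(\phi-s(r_b-z)\big).$$
Since $-\log(1-y)\ge y$, it follows that
$$\Gamma(\pi;\phi)\ge s\,\mathsf E\big[(r_b-z)/\phi\big].$$
Equation (1) also gives $\mathsf Er_b=\rho^{\rm E}-(1-\gamma)\langle\nu_0,b\rangle$, while $z=\rho^\pi-(1-\gamma)\langle\nu_0,b\rangle$. Hence $\mathsf E[r_b-z]=R$ and $\mathsf E|r_b-z|\le2\Delta_b+R$. Finally, $|\phi-1|\le sH\le1/8$ implies $|1/\phi-1|\le2sH$. Therefore
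$$\Gamma(\pi;\phi)/s\ge R-2sH(2\Delta_b+R)\ge\tfrac34R-4sH\Delta_b.\qquad\square$$

For $b=0$ we have $\Delta_b=\rho^{\rm E}$. For $b=V^\star$ we have $r_b=Q^\star-V^\star\le0$, so $\Delta_b=\rho^\star-\rho^{\rm E}$. We may therefore work with the following quantity, which is at most the expert's suboptimality:
$$\Delta=\min\{\rho^{\rm E},\ \rho^\star-\rho^{\rm E}\}.$$
Under Assumption 1, both choices of $b$ give a function $\phi$ in the known class
$$\Phi=\Big\{(x,a)\mapsto1+s\big(Q(x,a)-\max_{a'}Q'(x,a')\big):\ Q\in\mathcal Q,\ Q'\in\mathcal Q\cup\{0\},\ 0\le s\le\tfrac1{8H}\Big\}.$$
Members of $\Phi$ take values in $[3/4,5/4]$. Our aim is to achieve $\sup_{\phi\in\Phi}\Gamma(\pi;\phi)\le\kappa$ from about $L/\kappa$ samples.

### 3.1 Realizability for all policies

Fix $\kappa\in(0,1)$. Let $T$ be the least integer with $T\ge10$ and $2^T\ge10^4T^2\kappa^{-1}\log|\mathcal A|$. Set
$$\beta=\frac1{100T},\qquad\xi=\frac\beta{1000},\qquad\zeta=\frac{\beta^2\kappa}{16},\qquad\ell=\log\frac{|\mathcal A|}\zeta.$$
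Both $T$ and $\ell$ are $O(\log(|\mathcal A|/\kappa))$. For a policy $\pi$, define
$$h_{\pi,\phi}(x,a)=\log\Big(\frac12+\frac{\phi(x,a)}{2\phi(x,\pi)}\Big),\qquad\mathcal H_\pi=\{h_{\pi,\phi}:\phi\in\Phi\}.$$

> **Algorithm 1.** Let $\pi^{(0)}$ be uniform. For $j=1,\dots,T$:
> 1. Compute $\pi'=\mathrm{Match}(\mathcal H_{\pi^{(j-1)}})$ on $T+1$ fresh batches.
> 2. Set $\pi^{(j)}=(\pi^{(j-1)}+\pi')/2$, state by state.
>
> Return $\pi^{\rm out}=\pi^{(T)}$.

The subroutine Match receives a class $\mathcal H$ of $[-1,1]$-valued functions and batches numbered $0,\dots,T$. Each $h\in\mathcal H$ generates two *tests*, $h$ and $-h^2$. Both have the *price*
$$m_h=\hat{\mathsf E}_0h^2+\kappa.$$
We index tests by $i\in\mathcal H\times\{1,2\}$, writing $f_i$ for the test and $m_i$ for its price. For a finitely supported vector $w\ge0$, let $G_w=\sum_iw_if_i$ and $\|w\|=\sum_iw_im_i$.

The procedure $\mathrm{Search}(\mu,\pi,\lambda)$ performs local search on
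$$J(w)=\mathsf E_\mu\log\frac{\pi(A|X)}{(\pi\oplus G_w)(A|X)}+\lambda\|w\|.$$
It starts at $w=0$. As long as some move $w_i\leftarrow w_i\pm\xi$ keeps $w\ge0$ and lowers $J$ by more than $\xi^2m_i$, it makes such a move. It then returns $w$.

> **Algorithm 2: $\mathrm{Match}(\mathcal H)$.** Let $\pi_0$ be uniform. For $t=1,\dots,T$:
> 1. Compute $w=\mathrm{Search}(\hat\mu_t,\pi_{t-1},t\beta)$.
> 2. Set $\pi_t=(1-\zeta)(\pi_{t-1}\oplus G_w)+\zeta/|\mathcal A|$.
>
> Return $\pi_T$.

The tests are never enumerated. Downward moves involve only the support of $w$. To find an upward move, we minimize $J(w+\xi e_i)+\xi^2m_i$ over $i$. For each of the two kinds of test, this problem has the form
$$\min_{Q,Q',s}\ \sum_{j=1}^{2n}\psi_j\big(s,Q(x_j,\cdot),Q'(x_j,\cdot)\big),$$
where the $x_j$ are data states and the $\psi_j$ are explicit continuous losses. We call a solver for such problems an *ERM oracle*. It is a stronger primitive than the linear maximization used by SPOIL.

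To allow for misspecification, define
$$e(F)=\min_{Q\in\mathcal Q}\mathsf E\max_a|Q(X,a)-F(X,a)|,\qquad\varepsilon_{\rm app}=e(Q^{\pi^{\rm out}})+e(Q^\star).$$

**Theorem 1.** *Let $\kappa,\delta\in(0,1)$, and suppose that*
$$n\ge\frac{CT^2\ell L}\kappa,\qquad\text{where}\quad L=\log\frac{T\,\mathcal N(\mathcal Q,\,cH\kappa/T,\,2n)}{\kappa\delta}.$$
*Algorithm 1 uses $\tau_{\rm E}=T(T+1)n$ samples and $O(T^4\ell/\kappa)$ oracle calls. For every MDP and every expert, with probability at least $1-\delta$,*
$$\rho^{\rm E}-\rho^{\pi^{\rm out}}\le6\sqrt{H\Delta\kappa}+11H\kappa+4\varepsilon_{\rm app}.$$
*Under Assumption 1, $\varepsilon_{\rm app}=0$. The choice $\kappa=\varepsilon^2/(100H(\Delta+\varepsilon))$ then gives error at most $\varepsilon\in(0,1)$ with*
$$\tau_{\rm E}=\tilde O\left(HL\Big(\frac\Delta{\varepsilon^2}+\frac1\varepsilon\Big)\right).$$

The learner need not know $\Delta$. Given a dataset, it can choose $\kappa$ as small as the condition on $n$ allows and obtain error $\tilde O(\sqrt{H\Delta L/\tau_{\rm E}}+HL/\tau_{\rm E})$. An optimal expert is thus imitated at rate $HL/\tau_{\rm E}$, however it breaks ties. Note also that only two value functions enter $\varepsilon_{\rm app}$, and only at states that the expert visits.

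### 3.2 Realizability for softmax policies

The output of Algorithm 1 is not covered by Assumption 2. Under that assumption, we keep the update rule of SPOIL and its parameters,
$$\eta=\varepsilon/H^2,\qquad K=2H^2\varepsilon^{-2}\log|\mathcal A|,\tag{2}$$
and change how the data are used. Let $S=\lceil\log_2K\rceil$.

> **Algorithm 3.** Let $\pi$ be uniform. For $t=1,\dots,S$, take a fresh batch and do the following.
>
> While $\max_{Q\in\mathcal Q}\hat{\mathcal L}_t(\pi;Q)>(t+1)\varepsilon$, replace $\pi$ by $\pi\oplus\eta Q$ for a maximizer $Q$.
>
> Return the final policy.

Let $\pi_t$ be the policy after stage $t$. For $\mathbf q=(Q_1,\dots,Q_k)\in\mathcal Q^k$, write $|\mathbf q|=k$ and $\pi^{\mathbf q}=\pi\oplus\eta\sum_jQ_j$. We also consider an *exact variant*, for which we claim no computational efficiency. It sets $\pi_t=\pi_{t-1}^{\mathbf q}$, where $\mathbf q$ maximizes
$$\hat{\mathsf E}_t\log\frac{\pi_{t-1}^{\mathbf q}}{\pi_{t-1}}-\Big(\frac32+\frac t{2S}\Big)\varepsilon\eta|\mathbf q|\qquad\text{subject to}\quad0\le|\mathbf q|\le2^{1-t}K.$$

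For $\alpha\in(0,1)$, consider the condition
$$n\ge\frac{CH^2}{\alpha^2}\Big(\log\mathcal N(\mathcal Q,c\alpha,n)\,\log(4n|\mathcal A|)\,\log^2\frac{2H}\alpha+\log\frac{2K}\delta\Big).\tag{3}$$

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$, and let Assumption 2 hold with the parameters (2). For every expert, each of the following holds with probability at least $1-\delta$.*

*(a) If (3) holds with $\alpha=\varepsilon/12$, then Algorithm 3 makes at most $K$ updates and has error at most $(S+2)\varepsilon$.*

*(b) If (3) holds with $\alpha=\varepsilon/(12S)$, then the exact variant has error at most $3\varepsilon$.*

*In both cases $\tau_{\rm E}=Sn=\tilde O(H^2L/\varepsilon^2)$ suffices, where $L=\log(2\mathcal N(\mathcal Q,c\alpha,n)/\delta)$.*

Part (b) reaches the conclusion of Theorem 2 of Moulin et al. from the same hypothesis, with $H^2/\varepsilon^2$ in place of $H^4/\varepsilon^4$. Part (a) also retains their oracle and their number of updates. It loses a logarithm in the error, which can be absorbed by using the parameters (2) at a logarithmically smaller $\varepsilon$.

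## 4 Analysis

Both proofs control overfitting through the number of updates made on each batch. A stage with few updates overfits little. It therefore leaves little to correct, and the next stage needs fewer updates still.

### 4.1 Realizability for all policies

The main technical result says that the error of Match on each function scales with the second moment of that function. Its proof is in Appendix B.1.

**Lemma 2.** *Let $\mathcal H$ be a fixed class of $[-1,1]$-valued functions. Put $u=c\kappa/T$ and $\Lambda=\log(T\mathcal N(\mathcal H,u,2n)/\delta)$. If $n\ge CT^2\ell\Lambda/\kappa$, then with probability at least $1-\delta$ the output $\pi'$ of $\mathrm{Match}(\mathcal H)$ satisfies*
$$\mathcal L(\pi';h)\le\tfrac1{10}(\mathsf Eh^2+\kappa)\qquad\text{for all }h\in\mathcal H.$$

The averaging step of Algorithm 1 cancels the second moment.

**Lemma 3.** *For stationary $\pi,\pi'$, any $\phi\in\Phi$, and $h=h_{\pi,\phi}$,*
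$$\Gamma\Big(\frac{\pi+\pi'}2;\phi\Big)\le\frac12\Gamma(\pi;\phi)+\mathcal L(\pi';h)-\frac14\mathsf Eh^2.$$

*Proof.* Jensen's inequality gives
$$\Gamma(\pi;\phi)-\Gamma\Big(\frac{\pi+\pi'}2;\phi\Big)=\mathsf E\log\sum_a\pi'(a|X)e^{h(X,a)}\ge\mathsf Eh(X,\pi')=\mathsf Eh-\mathcal L(\pi';h).$$
Since $e^h\in[4/5,4/3]$, we have $|1-e^{-h}|\ge\frac34|h|$. Thus, pointwise,
$$\log\frac{\phi(x,a)}{\phi(x,\pi)}=\log(2e^h-1)=2h+\log\big(1-(1-e^{-h})^2\big)\le2h-\frac{h^2}2.$$
Averaging gives $\mathsf Eh\ge\frac12\Gamma(\pi;\phi)+\frac14\mathsf Eh^2$. Substitute this into the first display. $\square$

*Proof of Theorem 1.* We first cover $\mathcal H_\pi$. Suppose $Q$ and $Q'$ each change by at most $Hu$ at a state, and $s$ changes by at most $u/(16H)$. Then $\phi$ changes by at most $3u/8$ there. Since $\phi\ge3/4$, the function $h_{\pi,\phi}$ changes by at most $u$. Hence
$$\mathcal N(\mathcal H_\pi,u,2n)\le\frac6u\,\mathcal N(\mathcal Q,Hu,2n)^2.$$

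Each call to Match uses fresh data, so Lemma 2 applies conditionally on the past, with confidence parameter $\delta/T$ and $\Lambda=O(L)$. With probability at least $1-\delta$, all $T$ calls succeed. Lemma 3 then gives
$$\Gamma(\pi^{(j)};\phi)\le\tfrac12\Gamma(\pi^{(j-1)};\phi)+\kappa/10$$
for all $j$ and all $\phi\in\Phi$. As $\Gamma(\pi^{(0)};\phi)\le\log(5/3)<1$, we obtain
$$\sup_{\phi\in\Phi}\Gamma(\pi^{\rm out};\phi)\le2^{-T}+\kappa/5\le\kappa.$$

Choose $b\in\{0,V^\star\}$ with $\Delta_b=\Delta$, and let $\phi=1+s(Q^{\pi^{\rm out}}-b)$. By the definition of $\varepsilon_{\rm app}$, some $\tilde\phi\in\Phi$ satisfies $\mathsf E\max_a|\phi(X,a)-\tilde\phi(X,a)|\le s\varepsilon_{\rm app}$. The logarithm is $\frac43$-Lipschitz on $[3/4,\infty)$, so $\Gamma(\pi^{\rm out};\phi)\le\kappa+\frac83s\varepsilon_{\rm app}$. Proposition 1 yields
$$\rho^{\rm E}-\rho^{\pi^{\rm out}}\le\tfrac43(\kappa/s+4sH\Delta)+4\varepsilon_{\rm app}.$$
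With $s=\min\{1/(8H),\sqrt{\kappa/(4H\Delta)}\}$, the term in parentheses is at most $8H\kappa+4\sqrt{H\Delta\kappa}$. This proves the error bound.

Finally, every base policy passed to Search is at least $\zeta/|\mathcal A|$, so $J\ge-\ell$. Since $J(0)=0$, each of the $T^2$ searches makes at most $\ell/(\xi^2\kappa)$ moves. This gives the number of oracle calls. $\square$

### 4.2 Realizability for softmax policies

We need a deviation bound proportional to the number of updates. It is proved in Appendix B.2.

**Lemma 4.** *Fix a policy $\pi$ with full support, and assume (3). With probability at least $1-\delta/S$ over a fresh batch, every sequence $\mathbf q$ with $|\mathbf q|\le K+1$ satisfies*
$$\Big|(\hat{\mathsf E}-\mathsf E)\log\frac{\pi^{\mathbf q}}\pi\Big|\le\alpha\eta|\mathbf q|.$$

*Proof of Theorem 2.* We work on the event that Lemma 4 holds for every batch $t$, with base policy $\pi_{t-1}$. Let $k_t$ be the number of functions added in stage $t$. For every law $\mu$, Jensen's inequality and Hoeffding's lemma give, respectively,
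$$\mathsf E_\mu\log\frac{\pi^{\mathbf q}}\pi\le\eta\sum_j\mathcal L_\mu(\pi;Q_j),\qquad\mathsf E_\mu\log\frac{\pi\oplus\eta Q}\pi\ge\eta\Big(\mathcal L_\mu(\pi;Q)-\frac\varepsilon2\Big).\tag{4}$$
The second inequality uses $\eta H^2=\varepsilon$.

*Part (a).* By (4), each update in stage $t$ raises the average log-likelihood of batch $t$ by at least $(t+\frac12)\varepsilon\eta$. Log-likelihoods are nonpositive, so every stage terminates. Moreover, $k_1\le\log|\mathcal A|/(\frac32\varepsilon\eta)=K/3$.

Suppose $k_t\le K/3$. Let $\mathbf q$ consist of the first $k=\min\{k_{t+1},k_t+1\}$ functions added in stage $t+1$, and put $g=\log(\pi_t^{\mathbf q}/\pi_t)$. The gain per update and the stopping rule of stage $t$ give, through (4),
$$\hat{\mathsf E}_{t+1}g\ge(t+\tfrac32)\varepsilon\eta k,\qquad\hat{\mathsf E}_tg\le(t+1)\varepsilon\eta k.$$
Apply Lemma 4 to $g$ on batch $t+1$. On batch $t$, write $g=\log(\pi_t^{\mathbf q}/\pi_{t-1})-\log(\pi_t/\pi_{t-1})$ and apply it to both terms. Their lengths are $k_t+k\le K+1$ and $k_t$. The result is
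$$\hat{\mathsf E}_{t+1}g-\hat{\mathsf E}_tg\le2\alpha\eta(k_t+k).\tag{5}$$
The left side is at least $\varepsilon\eta k/2=6\alpha\eta k$. Hence $k\le k_t/2$, which forces $k_{t+1}=k\le k_t/2$.

By induction, $\sum_tk_t\le2K/3$, so $Q^{\pi^{\rm out}}\in\mathcal Q$ by Assumption 2. Also $k_S\le2^{1-S}K/3<1$, so $\pi^{\rm out}=\pi_{S-1}$. We may therefore apply Lemma 4 on batch $S$ to a single update of $\pi^{\rm out}$. Together with (4) and the stopping rule, it shows that every $Q\in\mathcal Q$ satisfies
$$\mathcal L(\pi^{\rm out};Q)\le(S+1)\varepsilon+\alpha+\varepsilon/2\le(S+2)\varepsilon.$$
Lemma 1 completes the proof.

*Part (b).* Let $\lambda_t=(\frac32+\frac t{2S})\varepsilon$. Comparison with the empty sequence gives $k_1\le K/3$. Suppose $k_t\le2^{1-t}K/3$, and put $g=\log(\pi_{t+1}/\pi_t)$ and $k=k_{t+1}$.

Comparison with the empty sequence in stage $t+1$ gives $\hat{\mathsf E}_{t+1}g\ge\lambda_{t+1}\eta k$. The concatenation of the sequences from stages $t$ and $t+1$ has length at most $(\frac13+\frac12)2^{1-t}K$, so it was feasible in stage $t$. Hence $\hat{\mathsf E}_tg\le\lambda_t\eta k$. Since $\lambda_{t+1}-\lambda_t=6\alpha$, inequality (5) again gives $k_{t+1}\le k_t/2$.

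As before, $\sum_tk_t\le K$ and $k_S=0$. Sequences of length one are feasible in stage $S$, because $2^{1-S}K>1$. Each of them therefore has empirical gain at most $\lambda_S\eta=2\varepsilon\eta$. Lemma 4 and (4) give $\mathcal L(\pi^{\rm out};Q)\le2\varepsilon+\alpha+\varepsilon/2\le3\varepsilon$ for all $Q\in\mathcal Q$, and Lemma 1 applies. $\square$

## 5 Lower bounds

The first bound shows that Theorem 1 is optimal, up to logarithms, in the worst case over classes of a given cardinality. It applies to all learners, including those that return history-dependent policies.

**Theorem 3.** *Let $\gamma\ge1/2$, $\bar\Delta\in[0,1/2]$ and $\varepsilon\in(0,1/16]$, and let $N\ge\varepsilon^{-4}$ be a power of two. There are a class with $|\mathcal Q|=N$ and $N$ two-action instances, each satisfying Assumption 1 and $\rho^\star-\rho^{\rm E}\le\bar\Delta$, with the following property. If*
$$\tau_{\rm E}\le\frac{H(\bar\Delta+8\varepsilon)\log N}{128\,\varepsilon^2},$$
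*then every learner has expected error greater than $\varepsilon$ on one of the instances.*

The second bound explains why Algorithm 1 leaves the softmax class.

**Theorem 4.** *Let $\gamma\ge1/2$ and $\varepsilon\in(0,1/5]$. There are two instances, with two states and $\lceil4H\rceil+1$ actions, that satisfy Assumption 1 for a common two-dimensional linear class $\mathcal Q$ and have the following property. Suppose a learner always returns the softmax of a function in the span of $\mathcal Q$, and has error at most $\varepsilon$ with probability at least $3/4$ on both instances. Then $\tau_{\rm E}\ge H^2/(150\varepsilon^2)$.*

On these two instances, Algorithm 1 needs only $\tilde O(H/\varepsilon^2)$ samples. Theorem 4 concerns high-probability guarantees and makes no claim about expected error. The proofs are in Appendices B.3 and B.4.

## 6 Conclusions

Under $Q^\pi$-realizability, the minimax sample complexity of offline imitation with a general value class is $\tilde\Theta(HL(\Delta/\varepsilon^2+1/\varepsilon))$ in the range covered by Theorem 3, and an ERM oracle suffices to attain it. Two questions remain open.

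**The horizon under softmax realizability.** Under Assumption 2 alone, our upper bound scales with $H^2$ and our lower bound for unrestricted learners scales with $H$. By Theorem 4, a better high-probability upper bound would need an output whose value function the assumption does not cover.

**Weaker oracles.** We do not know whether the rate of Theorem 1 can be reached with linear maximization over $\mathcal Q$ alone. Our ERM problems can be nonconvex even when $\mathcal Q$ is linear.

## A Additional related works

The objective $\mathcal L$ appears in Swamy et al. (2021). The best-response update in Algorithm 3 is that of Moulin et al. (2025). The interpolation in $\Delta$ is due to Joshi et al. (2026) for $H=1$ and finite classes. Their bound does not depend on $|\mathcal A|$, whereas ours does so polylogarithmically. Viano et al. (2026) also analyze SPOIL for optimal experts, under coverage conditions that we do not need.

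Making $\mathcal L(\pi;f)$ small over a class is a one-sided, multiclass form of multiaccuracy (Hébert-Johnson et al., 2018). Oracle-efficient methods with sharp rates are known for several related prediction problems (Okoroafor et al., 2025; Buzaglo and Hazan, 2026; Okoroafor, 2026a,b). A generic multiaccuracy guarantee would not give either of our upper bounds. Theorem 1 needs the second-moment scaling of Lemma 2, and Theorem 2 needs a single softmax policy with prescribed $\eta$ and $K$.

Several of our ingredients have earlier sources.

- Solving successively more regularized problems on fresh samples follows the idea of recursive regularization in Euclidean optimization (Allen-Zhu, 2018; Foster et al., 2019).
- The objective $J$ is a weighted $\ell_1$-regularized maximum-entropy objective, as in Dudík et al. (2007).
- The quantity $\Gamma$ is a logarithmic growth rate in the sense of Kelly (1956). Passing to a midpoint, as in Lemma 3, is a standard device in likelihood theory (van de Geer, 2000).
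- Proposition 1 plays the role of the total-variance argument of Azar et al. (2013), and $r_b$ is a shaped reward (Ng et al., 1999).

## B Omitted proofs

### B.1 Proof of Lemma 2 (guarantee for Match)

We start with a deterministic description of the output of Search.

**Lemma 5.** *Let $\pi$ have full support, let $0\le\lambda\le1/100$, and suppose $\mathsf E_\mu h^2\le5m_h$ for all $h\in\mathcal H$. Then $\mathrm{Search}(\mu,\pi,\lambda)$ terminates. Its output $w$ and the policy $p=\pi\oplus G_w$ satisfy:*

*(a) $\mathsf E_\mu h^2(X,p)\le6m_h$ for all $h$.*

*(b) $\mathcal L_\mu(p;f_i)\le(\lambda+7\xi)m_i$ for all $i$, and $\mathcal L_\mu(p;f_i)\ge(\lambda-7\xi)m_i$ whenever $w_i>0$.*

*(c) If a policy $\bar\pi$ has $\mathcal L_\mu(\bar\pi;f_i)\le(\lambda-\beta/2)m_i$ for all $i$, then $\|w\|\le(2/\beta)\,\mathsf E_\mu\mathrm{KL}(\bar\pi\|\pi)$.*

*Proof.* The function $J$ is bounded below and each move lowers it by more than $\xi^2\kappa$, so the search terminates.

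Let $f_i$ be a test generated by $h$, and put $v=\mathsf E_\mu h^2(X,p)$. Using $f_i^2\le h^2$ and $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\begin{aligned}J(w\pm\xi e_i)-J(w)&=\mathsf E_\mu\Big[\log\sum_ap(a|X)e^{\pm\xi f_i(X,a)}\mp\xi f_i(X,A)\Big]\pm\lambda\xi m_i\\&\le\mp\xi\big(\mathcal L_\mu(p;f_i)-\lambda m_i\big)+\xi^2v.\end{aligned}$$
At termination, the left side is at least $-\xi^2m_i$ for every feasible move. The upward move is always feasible. The downward move is feasible when $w_i>0$, since $w_i$ is a multiple of $\xi$. For each feasible sign, therefore,
$$\pm\big(\mathcal L_\mu(p;f_i)-\lambda m_i\big)\le\xi(m_i+v).\tag{6}$$
The upward move for the test $-h^2$ gives $v-\mathsf E_\mu h^2\le\lambda m_h+\xi(m_h+v)$, so $v\le6m_h$. This is (a), and substituting it into (6) gives (b).

For (c), use the Gibbs variational inequality
$$\log\sum_a\pi(a|x)e^{G_w(x,a)}\ge G_w(x,\bar\pi)-\mathrm{KL}(\bar\pi\|\pi)(x).$$
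It implies
$$0=J(0)\ge J(w)\ge\lambda\|w\|-\sum_iw_i\mathcal L_\mu(\bar\pi;f_i)-\mathsf E_\mu\mathrm{KL}(\bar\pi\|\pi)\ge\frac\beta2\|w\|-\mathsf E_\mu\mathrm{KL}(\bar\pi\|\pi).\qquad\square$$

*Proof of Lemma 2.* Let $N=\mathcal N(\mathcal H,u,2n)$. We apply Lemma 6 of Appendix C once on batch $0$ and seven times on each later batch, always with confidence parameter $\delta/(8T)$. The total failure probability is thus at most $\delta$. By the choice of $c$ and $C$, the two ratios
$$\frac u{\xi\kappa}\qquad\text{and}\qquad\frac{\ell\Lambda}{n\xi^2\kappa}\tag{7}$$
are below any prescribed absolute constant.

**Step 1: the prices.** The class $\{h^2:h\in\mathcal H\}$ has covers of size $N$ at scale $2u$. By (12) and (7), all $h$ satisfy $\mathsf Eh^2\le2\hat{\mathsf E}_0h^2+\kappa$ and $\hat{\mathsf E}_0h^2\le2\mathsf Eh^2+\kappa$. Hence
$$\mathsf Eh^2\le2m_h,\qquad m_h\le2(\mathsf Eh^2+\kappa).\tag{8}$$

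**Step 2: the invariant.** Let $\bar\pi_0$ be the conditional law of $A$ given $X$ under $\mu^{\rm E}$, defined arbitrarily at unvisited states. For $t\ge1$, define
$$\bar w_t=\mathrm{Search}(\mu^{\rm E},\pi_{t-1},t\beta),\qquad\bar\pi_t=\pi_{t-1}\oplus G_{\bar w_t},$$
using a fixed rule to select moves. These policies appear only in the analysis. The key point is that $\bar\pi_t$ does not depend on batch $t$.

Put $D_t=2^{T-t}\beta^2\kappa$. We prove by induction that, for all $i$ and $h$,
$$\mathcal L(\bar\pi_t;f_i)\le(t\beta+7\xi)m_i,\qquad\mathsf Eh^2(X,\bar\pi_t)\le6m_h,\qquad\mathsf E\,\mathrm{KL}(\bar\pi_t\|\pi_t)\le D_t.\tag{9}$$
For $t=0$, this follows from $\mathcal L(\bar\pi_0;\cdot)=0$, from (8), and from $D_0\ge\log|\mathcal A|$. For $t\ge1$, the first two claims follow from (8) and Lemma 5(a,b).

To prove the third, condition on the batches before $t$ and assume (9) at $t-1$. Write $\lambda=t\beta$ and $D=D_{t-1}\ge2\beta^2\kappa$.

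**Step 3: concentration on batch $t$.** Let $k=\lfloor6D/(\beta\xi\kappa)\rfloor\ge1$, and let $\mathcal W$ be the set of sums of at most $k$ vectors of the form $\xi e_i$. For $w\in\mathcal W$, put
$$p_w=(1-\zeta)(\pi_{t-1}\oplus G_w)+\zeta/|\mathcal A|.$$
We claim the following for all $h$, all $i$, all $w\in\mathcal W$ and both $\bar\pi\in\{\bar\pi_{t-1},\bar\pi_t\}$:

- (E1) $\hat{\mathsf E}_th^2\le5m_h$ and $\hat{\mathsf E}_th^2(X,\bar\pi)\le13m_h$.
- (E2) $|\hat{\mathcal L}_t(\bar\pi;f_i)-\mathcal L(\bar\pi;f_i)|\le\xi m_i$.
- (E3) $\hat{\mathsf E}_t\mathrm{KL}(\bar\pi_{t-1}\|\pi_{t-1})\le3D$.
- (E4) $\mathsf E\,\mathrm{KL}(\bar\pi_t\|p_w)\le2\hat{\mathsf E}_t\mathrm{KL}(\bar\pi_t\|p_w)+D/8$.

For (E1), apply (12) three times, with additive error at most $\kappa\le m_h$. Then use (8) and the second claim in (9).

For (E2), let $g_i(x,a)=\frac12(f_i(x,a)-f_i(x,\bar\pi))$. These functions have covers of size $2N$ at scale $2u$. If $h$ generates $f_i$, then $g_i^2\le\frac12(h^2(x,a)+h^2(x,\bar\pi))$, so $\mathsf Eg_i^2+\hat{\mathsf E}_tg_i^2\le13m_i$. Apply (11) with $\theta=\xi/52$. By (7), the left side of (E2) is at most
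$$\frac{\xi m_i}2+O\Big(u+\frac\Lambda{\xi n}\Big)\le\xi m_i.$$

For (E3), the divergence is a single function with values in $[0,\ell]$ and mean at most $D$. Inequality (12) bounds its empirical mean by $2D+O(\ell\Lambda/n)\le3D$.

For (E4), the divergences again lie in $[0,\ell]$. On any $2n$ states, replace each test in $w$ by the corresponding test of a nearest element in a $u$-cover of $\mathcal H$. This changes $G_w$ by at most $2k\xi u$. It therefore changes $\log p_w$, and hence the divergence, by at most $4k\xi u$. There are at most $(2N+1)^k$ resulting vectors. After rescaling by $\ell$, the additive error in (12) is at most
$$O\Big(k\xi u+\frac{k\ell\Lambda}n\Big)=D\cdot O\Big(\frac u{\beta\kappa}+\frac{\ell\Lambda}{n\beta\xi\kappa}\Big)\le\frac D8.$$

**Step 4: contraction.** Let $\hat w$ be the vector computed in stage $t$. Write $\hat p=\pi_{t-1}\oplus G_{\hat w}$ and $\bar w=\bar w_t$. By (E1), Lemma 5 applies to $\hat\mu_t$.

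Since $8\xi\le\beta/2$, statements (9) and (E2) show that $\bar\pi_{t-1}$ meets the hypothesis of Lemma 5(c) for both $\mu^{\rm E}$ and $\hat\mu_t$. Using (9) and (E3), we obtain
$$\|\bar w\|\le2D/\beta,\qquad\|\hat w\|\le6D/\beta.$$
All prices are at least $\kappa$, so $\hat w\in\mathcal W$.

The policies $\hat p$ and $\bar\pi_t$ are exponential tilts of the same base policy. Consequently,
$$\hat{\mathsf E}_t\big[\mathrm{KL}(\bar\pi_t\|\hat p)+\mathrm{KL}(\hat p\|\bar\pi_t)\big]=\sum_i(\hat w_i-\bar w_i)\big(\hat{\mathcal L}_t(\bar\pi_t;f_i)-\hat{\mathcal L}_t(\hat p;f_i)\big).\tag{10}$$
We bound each summand using Lemma 5(b) and (E2).

- If $\hat w_i>\bar w_i$, then $\hat w_i>0$. Thus $\hat{\mathcal L}_t(\hat p;f_i)\ge(\lambda-7\xi)m_i$, while $\hat{\mathcal L}_t(\bar\pi_t;f_i)\le(\lambda+8\xi)m_i$.
- If $\hat w_i<\bar w_i$, then $\bar w_i>0$. Thus $\hat{\mathcal L}_t(\bar\pi_t;f_i)\ge(\lambda-8\xi)m_i$, while $\hat{\mathcal L}_t(\hat p;f_i)\le(\lambda+7\xi)m_i$.

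In either case the summand is at most $15\xi m_i|\hat w_i-\bar w_i|$. So (10) is at most
$$15\xi(\|\hat w\|+\|\bar w\|)\le120\xi D/\beta\le D/8.$$
Now $\pi_t=p_{\hat w}\ge(1-\zeta)\hat p$, which gives $\hat{\mathsf E}_t\mathrm{KL}(\bar\pi_t\|\pi_t)\le D/8+2\zeta$. By (E4) and $4\zeta\le D/8$,
$$\mathsf E\,\mathrm{KL}(\bar\pi_t\|\pi_t)\le D/4+4\zeta+D/8\le D/2=D_t.$$
This completes the induction.

**Step 5: the output.** Let $q=\sqrt{\pi_T}-\sqrt{\bar\pi_T}$. The squared Hellinger distance is at most the KL divergence, so
$$\mathsf E\sum_aq(a|X)^2\le D_T\le\beta^2m_h.$$
Write $\pi_T-\bar\pi_T=2\sqrt{\bar\pi_T}\,q+q^2$. The Cauchy–Schwarz inequality and (9) give
$$\big|\mathsf E[h(X,\pi_T)-h(X,\bar\pi_T)]\big|\le2\sqrt{6m_hD_T}+D_T\le5\beta m_h.$$
Since $T\beta=1/100$ and $\beta\le1/1000$, we conclude from (9) and (8) that
$$\mathcal L(\pi_T;h)\le(T\beta+7\xi+5\beta)m_h\le\frac{m_h}{20}\le\frac{\mathsf Eh^2+\kappa}{10}.\qquad\square$$

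### B.2 Proof of Lemma 4 (concentration for softmax updates)

Fix a length $k\ge1$, and let $N=\mathcal N(\mathcal Q,c\alpha,n)$. For $\mathbf q\in\mathcal Q^k$, put $\bar q=(kH)^{-1}\sum_jQ_j$. Then
$$\frac1{k\eta H}\log\frac{\pi^{\mathbf q}(a|x)}{\pi(a|x)}=\bar q(x,a)-\frac1{k\eta H}\log\sum_{a'}\pi(a'|x)e^{k\eta H\bar q(x,a')}.$$
This function has values in $[-2,2]$ and is $2$-Lipschitz in $\bar q(x,\cdot)$ for the sup norm.

We cover these functions by Maurey's sampling argument (Pisier, 1981). Fix $n$ states and a scale $z\in[z_0,2]$, where $z_0=4c\alpha/H$. Replacing each $Q_j$ by a nearest cover element changes $\bar q$ by at most $z/4$ on these states.

Next, draw $M=\lceil32z^{-2}\log(4n|\mathcal A|)\rceil$ of these $k$ elements uniformly with replacement. By Hoeffding's inequality and a union bound, with probability at least $1/2$ their normalized average is within a further $z/4$ on all $n|\mathcal A|$ pairs. There are at most $N^M$ such averages. The displayed class therefore has a $z$-cover of log-size at most $48z^{-2}\log(4n|\mathcal A|)\log N$.

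Apply Lemma 7 with confidence parameter $\delta/(S(K+1))$. Under (3), the resulting uniform deviation is at most $\alpha/H$. Multiply by $k\eta H$ and take a union bound over $k\le K+1$. $\square$

### B.3 Proof of Theorem 3 (lower bound for all learners)

Let $N=2^d$, $p=\bar\Delta+8\varepsilon\le1$ and $\theta=8\varepsilon/p\le1$. The state space consists of the decision states $\{0,1\}^d$ and two absorbing states, *good* and *bad*. The reward is $1$ at the good state and $0$ elsewhere. The initial state is a uniform decision state with probability $p$, and is good otherwise. The actions are $\pm1$.

For $j\in\{0,1\}^d$, let $v_j(x)=(-1)^{\langle j,x\rangle}$. In instance $j$, action $v_j(x)$ leads from $x$ to the good state, and the other action leads to the bad state. The function $Q^\pi$ does not depend on $\pi$, so Assumption 1 holds for a class of size $N$.

For a policy whose first action has law $\pi(\cdot|x)$, define $c_j(\pi)=N^{-1}\sum_xv_j(x)\sum_aa\,\pi(a|x)$. Its return in instance $j$ is
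$$1-p+\gamma p\,(1+c_j(\pi))/2.$$
Parseval's identity gives $\sum_jc_j(\pi)^2\le1$.

The expert plays $v_j(x)$ with probability $(1+\theta)/2$ at decision states, and plays $+1$ at absorbing states. It has $c_j=\theta$, so its suboptimality is $\gamma p(1-\theta)/2\le\bar\Delta$. Let $\mu_j$ be its occupancy measure. The state marginal of $\mu_j$ does not depend on $j$, and it gives mass $p/H$ to the decision states.

Let $\mu_\circ$ be obtained from $\mu_j$ by making the actions uniform at decision states. Let $Z_j$ be the likelihood ratio of the dataset under $\mu_j$ relative to $\mu_\circ$. Then
$$\mathbb E_\circ Z_j^2=(1+p\theta^2/H)^{\tau_{\rm E}}\le\exp\Big(\frac{64\varepsilon^2\tau_{\rm E}}{Hp}\Big)\le\sqrt N.$$
By the Cauchy–Schwarz inequality,
$$\frac1N\sum_j\mathbb E_jc_j(\pi^{\rm out})\le\Big(\frac1N\sum_j\mathbb E_\circ Z_j^2\Big)^{1/2}\Big(\frac1N\,\mathbb E_\circ\sum_jc_j(\pi^{\rm out})^2\Big)^{1/2}\le N^{-1/4}\le\varepsilon.$$
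The expected error, averaged over $j$, is therefore at least $\gamma p(\theta-\varepsilon)/2\ge7\varepsilon/4$. $\square$

### B.4 Proof of Theorem 4 (lower bound for softmax learners)

The states are $\pm1$. One action flips the state, and each of the other $M=\lceil4H\rceil$ actions preserves it. Let $y(x,a)$ denote the next state, and put $\theta=5\varepsilon\le1$. In instance $\sigma\in\{\pm1\}$, the reward is $(1+\sigma y(x,a))/2$ and the initial state has mean $-\sigma\theta$.

Every $Q^\pi$ is a function of $y(x,a)$. Assumption 1 thus holds for the class $\mathcal Q$ of all $[0,H]$-valued functions of $y$. The expert flips with probability $1/2$ and otherwise uses a fixed preserving action, so $\rho^{\rm E}=1/2$ in both instances.

The learner returns a policy $\pi_w(a|x)\propto e^{wy(x,a)}$ for some $w\in\mathbb R$. Its probabilities of flipping from $-1$ and from $+1$ are, respectively,
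$$p_+=\frac{e^w}{e^w+Me^{-w}},\qquad p_-=\frac{e^{-w}}{e^{-w}+Me^w}.$$
Their sum $\bar p$ is at most $1$, their minimum is at most $1/M$, and $p_+-p_-$ has the sign of $w$.

Under $\pi_w$ we have $\mathbb EX_{k+1}=(1-\bar p)\mathbb EX_k+p_+-p_-$. Let $z=(1-\gamma)\sum_k\gamma^k\mathbb EX_{k+1}$, so that $\rho^{\pi_w}=(1+\sigma z)/2$. Summing the recursion gives
$$Bz=-\sigma\theta(1-\gamma)(1-\bar p)+p_+-p_-,\qquad\text{where}\quad B=(1-\gamma)(1-\bar p)+\bar p\ge1/H.$$
If $\sigma w\le0$, then
$$-\sigma Bz=\theta(1-\gamma)(1-\bar p)+|p_+-p_-|\ge\theta(B-2/M)\ge\theta B/2.$$
In that case the error is at least $\theta/4>\varepsilon$.

A successful learner must therefore identify $\sigma$ with probability at least $3/4$. The two dataset laws then have total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

The two occupancy measures of the expert differ only in the mean of the state, which is $-\sigma v$ with $v=\theta/H\le1/2$. The divergence per sample is $v\log\frac{1+v}{1-v}\le3v^2$. Hence $\tau_{\rm E}\ge1/(6v^2)=H^2/(150\varepsilon^2)$. $\square$

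## C Technical tools

Throughout this section, $\hat{\mathsf E}$ is the average over $n$ independent draws $Z_1,\dots,Z_n$ from $\mu^{\rm E}$. The first lemma uses the offset symmetrization of Liang et al. (2015).

**Lemma 6.** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions with $\mathcal N(\mathcal G,u,2n)\le N$, and let $\theta\in(0,1]$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
$$|\hat{\mathsf E}g-\mathsf Eg|\le\theta(\mathsf Eg^2+\hat{\mathsf E}g^2)+6u+\frac{\log(2N/\delta)}{\theta n}.\tag{11}$$
*If the functions are $[0,1]$-valued, then with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
$$\max\{\mathsf Eg-2\hat{\mathsf E}g,\ \hat{\mathsf E}g-2\mathsf Eg\}\le9u+\frac{5\log(2N/\delta)}n.\tag{12}$$

*Proof.* Let $Y=\sup_g\{\mathsf Eg-\hat{\mathsf E}g-\theta(\mathsf Eg^2+\hat{\mathsf E}g^2)\}$. Introduce an independent sample $Z'_1,\dots,Z'_n$ and independent uniform signs $\sigma_j$. Jensen's inequality and exchangeability give
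$$\mathbb Ee^{\theta nY}\le\mathbb E\sup_g\exp\Big(\theta\sum_j\Big[\sigma_j\big(g(Z_j')-g(Z_j)\big)-\theta\big(g(Z_j')^2+g(Z_j)^2\big)\Big]\Big).$$
Condition on both samples. Replacing $g$ by a nearest cover element changes each bracket by at most $6u$. For a fixed cover element, the expectation over the signs is at most $1$, because $\cosh(\theta(y'-y))\le e^{\theta^2(y'^2+y^2)}$. Thus $\mathbb Ee^{\theta nY}\le Ne^{6\theta nu}$.

Markov's inequality, applied to $\mathcal G$ and to $-\mathcal G$, proves (11). For (12), take $\theta=1/3$, use $g^2\le g$, and rearrange. $\square$

The last lemma is the standard combination of symmetrization, McDiarmid's inequality and the truncated Dudley integral (for the latter, see Srebro et al., 2010).

**Lemma 7.** *Let $\mathcal G$ be a class of $[-2,2]$-valued functions and let $z_0\in(0,2)$. Suppose that, on any $n$ points and for every $z\in[z_0,2]$, the class has a sup-norm $z$-cover, with arbitrary centers, of log-size at most $B/z^2$. Then with probability at least $1-\delta$,*
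$$\sup_{g\in\mathcal G}|\hat{\mathsf E}g-\mathsf Eg|\le8z_0+24\sqrt{\frac Bn}\,\log\frac2{z_0}+\sqrt{\frac{8\log(2/\delta)}n}.$$
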